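# Optimal Resource Allocation for Exponential Jobs When Elastic Jobs Are Smaller Than Inelastic Jobs

Claude

*Autonomous unpublished manuscript*

## Abstract

A shared cluster must divide its servers between *elastic* jobs, which speed up linearly on any number of servers, and *inelastic* jobs, which can use only one. For Poisson arrivals and unknown exponential job sizes, Berg, Harchol-Balter, Moseley, Wang and Whitehouse proved that *Inelastic-First* minimizes mean response time when elastic jobs are at least as large on average as inelastic jobs. They left the opposite case open, including whether *Elastic-First* is optimal there.

We solve the opposite case in the same model, for every number of servers $k\ge2$ and every load $\rho<1$, with both classes arriving. A threshold policy is exactly optimal: with $i$ inelastic jobs present, it gives them priority if and only if at most $\tau_i$ elastic jobs are present. Neither Inelastic-First nor Elastic-First is ever optimal in this case, and both can lose a factor $\Omega(\sqrt k)$ on the same instance. Inelastic jobs need priority in only finitely many states, and an explicit finite linear program computes an optimal policy with no truncation error. For fixed $k$ and rates in a fixed compact range, we also determine every threshold up to an additive constant.

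## 1 Introduction

### 1.1 Motivation

Two principles guide the scheduling of parallelizable jobs. Short jobs should run first, because they leave the system quickly. Parallelizable jobs should run last, because they can later fill servers that would otherwise be idle.

The principles agree when the parallelizable jobs are the long ones. They conflict when, for example, short parallel queries share a cluster with long single-threaded computations. This paper determines how the conflict should be resolved.

### 1.2 The Problem

We study the model of Berg et al. [4]. Elastic and inelastic jobs arrive to $k$ servers. Their sizes are unknown and exponentially distributed, with rates $\mu_E$ and $\mu_I$ respectively. The scheduler may reallocate servers at any time, and its goal is to minimize mean response time.

The main theorem of [4] states that Inelastic-First (IF) is optimal when $\mu_I\ge\mu_E$. For $\mu_I<\mu_E$, that paper shows by an example without arrivals, and by numerical analysis, that Elastic-First (EF) can beat IF. It poses the optimal policy for $\mu_I<\mu_E$ as an open problem.

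### 1.3 Why not a sample path argument?

The proof in [4] shows that IF minimizes both the total work $W$ and the inelastic work. When $\mu_I\ge\mu_E$, the mean number of jobs is a nonnegative combination of their means. When $\mu_I<\mu_E$, the corresponding identity involves the elastic work $W_E$:
$$\mathbb E[N]=\mu_I\,\mathbb E[W]+(\mu_E-\mu_I)\,\mathbb E[W_E].$$
The first term favors IF and the second favors EF, so the terms cannot be minimized separately.

We instead study the *advantage* of moving one server from elastic to inelastic jobs. The key observation is that, given its boundary values, the advantage satisfies an order-preserving recursion of its own. We can therefore find its sign without knowing the value function.

### 1.4 Our Contributions

All results assume $k\ge2$, positive arrival rates, $\rho<1$ and $\mu_I<\mu_E$.

- In Section 4.2 we prove that a threshold policy is optimal among all non-anticipating policies. It departs from EF only in an explicitly bounded finite set of states. Together with [4], this gives the form of an optimal policy for every pair of mean sizes.
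- In Section 4.3 we prove that neither IF nor EF is optimal. In particular, the condition $\mu_I\ge\mu_E$ of [4] is necessary as well as sufficient. We also give instances where both policies lose a factor of $\sqrt k/6$.
- In Section 5.2 we show that, for fixed $k$ and rates in a fixed compact range, the switching curve lies within a constant of an explicit line. Its height is logarithmic in $1/((1-\rho)(\mu_E-\mu_I))$.
- In Section 5.3 we reduce the computation of an optimal policy to a finite linear program.

The thresholds $\tau_i$ are always nonincreasing for $i\ge k-1$, which covers every $i$ when $k=2$. For larger $k$, we prove that the whole sequence is nonincreasing when the rates lie in a fixed compact range and $(1-\rho)(\mu_E-\mu_I)$ is small enough.

## 2 Our Model

There are $k\ge2$ servers of unit speed. Inelastic and elastic jobs arrive in independent Poisson streams of rates $\lambda_I,\lambda_E>0$. Their sizes are independent and exponential, with rates $\mu_I$ and $\mu_E$. The scheduler sees each job's class but not its size. Write
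$$\lambda=\lambda_I+\lambda_E,\quad R_I=\frac{\lambda_I}{\mu_I},\quad R_E=\frac{\lambda_E}{\mu_E},\quad \rho=\frac{R_I+R_E}{k},\quad \gamma=k(1-\rho).$$
Unless stated otherwise, **$\rho<1$ and $\mu_I<\mu_E$**. We also use
$$\delta=\mu_E-\mu_I,\qquad \Lambda=\lambda+k\mu_E,\qquad c=\frac{\delta}{k\mu_E-\lambda_E},\qquad \varepsilon=\frac{(1-\rho)\,\delta}{\Lambda}.$$

In state $x=(i,j)$ there are $i$ inelastic and $j$ elastic jobs, and the expected work is $w(x)=i/\mu_I+j/\mu_E$. Let $m_i=\min(i,k)$. An *allocation* gives $a$ servers to inelastic jobs and $b$ to elastic jobs, where $a,b$ are real numbers with
$$0\le a\le m_i,\qquad 0\le b\le k\mathbf 1_{\{j>0\}},\qquad a+b\le k.$$
When $j>0$, IF uses $(m_i,k-m_i)$ and EF uses $(0,k)$. When $j=0$, both use $(m_i,0)$. The *threshold policy* with thresholds $\tau_1,\tau_2,\dots$ acts as IF when $j\le\tau_i$ and as EF otherwise.

For a function $U$ of the state, define
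$$\partial_IU(i,j)=\mu_I\big(U(i,j)-U(i-1,j)\big),\qquad \partial_EU(i,j)=\mu_E\big(U(i,j)-U(i,j-1)\big),$$
with $\partial_IU=0$ when $i=0$ and $\partial_EU=0$ when $j=0$. Also define
$$\mathcal AU(i,j)=\lambda_I\big(U(i+1,j)-U(i,j)\big)+\lambda_E\big(U(i,j+1)-U(i,j)\big).$$
The generator under allocation $(a,b)$ is $\mathcal G_{a,b}=\mathcal A-a\partial_I-b\partial_E$. We call the set of states with a given $j$ *row $j$*, and we write $t^\pm=\max(\pm t,0)$.

A *policy* is any non-anticipating allocation rule, possibly randomized and history dependent. Starting from an empty system, with $N^\pi(s)$ jobs present at time $s$, let
$$\mathbb E[N^\pi]=\limsup_{t\to\infty}\frac1t\int_0^t\mathbb E[N^\pi(s)]\,ds .$$
By Little's Law the mean response time is $\mathbb E[N^\pi]/\lambda$, so we minimize $\mathbb E[N^\pi]$.

A policy is *work conserving* if $a+b=k$ when $j>0$ and $a=m_i$ when $j=0$. Under a stationary work-conserving policy the chain is irreducible. Moreover, $w$ has bounded jumps and has drift $-\gamma$ outside a finite set. The chain is therefore positive recurrent, and its stationary distribution and return times have exponential tails [10].

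## 3 Prior Work

Berg, Dorsman and Harchol-Balter [3] found the optimal policy for exponential jobs that share one concave speedup function and one size distribution. The optimality of IF from [4] was later extended to a model in which jobs consist of elastic and inelastic phases [6].

The closest follow-up to [4] is by Berg, Moseley, Wang and Harchol-Balter [5]. They allow many parallelizability levels and prove exact optimality of Least-Parallelizable-First when all classes have the same exponential size distribution. For unequal means their optimality results are asymptotic. They also propose a policy, THRESH, that defers parallelizable work when few jobs are present and favors short jobs otherwise. The idea of switching between the two priorities is thus already in [5]. We prove that, for elastic and inelastic jobs, a switch of this kind is exactly optimal. More recent work treats mean-field optimality [12] and the learning of speedup parameters [7].

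Threshold policies also arise in related models. Chang, Nelson and Pinedo [8] obtain them for two classes of nonparallelizable jobs without arrivals. Ahn, Duenyas and Zhang [1] study one dedicated and one flexible server, again without arrivals. With arrivals, Bell and Williams [2] prove that logarithmic thresholds are asymptotically optimal for such a system in heavy traffic. Verloop and Núñez-Queija [16] study optimal switching curves for two classes whose total capacity is largest when both are served. Their trade-off resembles ours, but their available service rates do not vary with the number of jobs in a nonempty class. A different threshold problem, with servers of unequal speeds, is studied in [13, 17].

We use several standard tools: propagation of inequalities by value iteration [11], the vanishing discount method [15], and the link between order preservation and $\ell^1$ contraction due to Crandall and Tartar [9]. Section 5.3 uses the busy period transitions of [14]. In [4] these are approximated in order to evaluate IF and EF, whereas we keep them exact.

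## 4 Optimality Results

Section 4.1 reduces optimality to the sign of the advantage. Section 4.2 determines the pattern of that sign. Section 4.3 rules out both priority policies.

### 4.1 The Optimality Equation

Fix a discount rate $\alpha>0$. Let $V_0=0$ and
$$(\Lambda+\alpha)V_{n+1}=i+j+\Lambda V_n+\min_{(a,b)}\mathcal G_{a,b}V_n. \tag{1}$$
The operator $\Lambda+\mathcal G_{a,b}$ has nonnegative coefficients. By induction, $V_n$ increases with $n$ and is at most $(i+j)/\alpha+\lambda/\alpha^2$. Its limit $V_\alpha$ satisfies $\alpha V_\alpha=i+j+\min\mathcal G_{a,b}V_\alpha$.

Define
$$A_n=\partial_IV_n,\qquad B_n=\partial_EV_n,\qquad F_n=A_n-B_n,$$
and define $F_\alpha$ from $V_\alpha$ in the same way. We call $F_n$ the *advantage*.

**Lemma 1.** *Let $X\in\{I,E\}$, and let $e_X$ be the corresponding unit vector. Then*
$$0\le V_n(x+e_X)-V_n(x)\le\frac{w(x)+k/\mu_X}{\gamma}.$$
*In particular, $0\le F_n(i,0)\le 2/(1-\rho)$ for $1\le i\le k$.*

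*Proof.* We induct on $n$. Denote the difference by $D_n(x)$ and the claimed upper bound by $u(x)$.

Suppose we use $(a,b)$ at $x$, and at $x+e_X$ we use the same allocation with $d\ge0$ additional servers for class $X$. The two right sides of (1) then differ by
$$1+(\Lambda+\mathcal G_{a,b}-d\mu_X)D_n(x).$$
This operator has nonnegative coefficients because $a+b+d\le k$.

For the lower bound, take a minimizer at $x+e_X$ and reduce its class-$X$ allocation until it is feasible at $x$. The display is then a nonnegative lower bound on $(\Lambda+\alpha)D_{n+1}(x)$.

For the upper bound, note that $A_n,B_n\ge0$, so the IF or the EF allocation is a minimizer at $x$. Take $d=1$ if it leaves a server idle and $d=0$ otherwise. The display is now an upper bound on $(\Lambda+\alpha)D_{n+1}(x)$. It is at most $\Lambda u(x)$, since
$$1+\mathcal G_{a,b}u=\frac{k-a-b}{\gamma}\le\frac{dk}{\gamma}\le d\mu_Xu .$$
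Finally, $F_n(i,0)=A_n(i,0)\le(i-1+k)/\gamma$. ∎

Define the nondecreasing function
$$\varphi_i(t)=kt-m_it^+=(k-m_i)t^+-kt^-.$$
Because $A_n,B_n\ge0$, every state satisfies
$$\max_{(a,b)}(aA_n+bB_n)=kB_n+m_iF_n^+=kA_n-\varphi_i(F_n). \tag{2}$$

By Lemma 1, $V_\alpha-V_\alpha(0,0)$ converges pointwise along some sequence $\alpha\downarrow0$. All limits in $\alpha$ below are taken along this sequence. The limit $V$ is nondecreasing and grows at most quadratically. The equation at $(0,0)$ shows that $\alpha V_\alpha(0,0)$ converges to some $g$. Hence
$$g=i+j+\min_{(a,b)}\mathcal G_{a,b}V. \tag{3}$$
Let $A=\partial_IV$, $B=\partial_EV$ and $F=A-B$.

**Lemma 2.** *Every policy has $\mathbb E[N^\pi]\ge g$. A stationary work-conserving policy attains $g$ if and only if, in all states with $i,j\ge1$, it uses $a=m_i$ where $F>0$ and $a=0$ where $F<0$.*

*Proof.* Under any policy the departure intensities are $a\mu_I$ and $b\mu_E$. Since $V_\alpha$ grows at most linearly, Dynkin's formula gives
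$$V_\alpha(0,0)\le\int_0^\infty e^{-\alpha t}\,\mathbb E[N^\pi(t)]\,dt .$$
Multiply by $\alpha$ and let $\alpha\downarrow0$. The upper limit of Abel means is at most that of Cesàro means, so $g\le\mathbb E[N^\pi]$.

For a work-conserving allocation, (2) and (3) give
$$i+j+\mathcal G_{a,b}V-g=m_iF^+-aF\ge0.$$
This quantity vanishes when $i=0$ or $j=0$. Under a stationary work-conserving policy, $\mathcal G_{a,b}V$ has stationary mean zero. So $\mathbb E[N^\pi]-g$ is the stationary mean of $m_iF^+-aF$. The claim follows because every state has positive probability. ∎

### 4.2 Optimality when $\mu_I<\mu_E$

**Road map:** Lemma 3 gives the recursion for the advantage. Lemma 4 shows that the advantage decreases with the number of elastic jobs, and Lemma 5 confines the set where it is positive. Theorem 6 combines these facts.

For a function $S$ on $\{i\ge1,\ j\ge0\}$, define $\mathcal T_\alpha S$ on $\{i,j\ge1\}$ by
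$$\begin{aligned}(\Lambda+\alpha)\,\mathcal T_\alpha S(i,j)={}&-\delta+\lambda_IS(i+1,j)+\lambda_ES(i,j+1)\\&+\mu_Im_{i-1}S^+(i-1,j)+\mu_E\,\varphi_i\big(S(i,j-1)\big)+\delta m_iS^+(i,j).\end{aligned} \tag{4}$$
No value at $i=0$ is needed, since $m_0=0$. Every term is nondecreasing in $S$, so $\mathcal T_\alpha$ preserves order. Equivalently, $(\Lambda+\alpha)\mathcal T_\alpha S=\Lambda S+\mathcal NS$, where
$$\mathcal NS=-\delta+\mathcal AS-\partial_I(m_iS^+)-\partial_E\,\varphi_i(S). \tag{5}$$

**Lemma 3.** *On $\{i,j\ge1\}$ we have $F_{n+1}=\mathcal T_\alpha F_n$. Consequently $F_\alpha=\mathcal T_\alpha F_\alpha$ and $\mathcal NF=0$ there.*

*Proof.* Apply $\partial_I-\partial_E$ to (1). On $\{i,j\ge1\}$ this operator commutes with $\mathcal A$ and sends $i+j$ to $-\delta$.

For the maximum in (2), apply $\partial_I$ to its first form and $\partial_E$ to its second form. The terms $k\partial_IB_n$ and $k\partial_EA_n$ are equal and cancel. What remains is $\partial_I(m_iF_n^+)+\partial_E\varphi_i(F_n)$, which is subtracted as in (5). ∎

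**Lemma 4.** *For $i\ge1$ and $j\ge0$, we have $F_n(i,j+1)\le F_n(i,j)$ and $F_n(i,j)\ge-cj$. The same holds for $F_\alpha$ and $F$.*

*Proof.* The identity $\partial_EA_n=\partial_IB_n$ at $(i,1)$ gives
$$F_n(i,0)-F_n(i,1)=\frac{\delta B_n(i,1)+\mu_IB_n(i-1,1)}{\mu_E}\ge0.$$
For $j\ge1$, the first claim follows by induction on $n$, comparing (4) at $(i,j)$ and $(i,j+1)$ term by term.

The function $S(i,j)=-cj$ satisfies $\mathcal NS=0$ and $S\le0$, so $\mathcal T_\alpha S\ge S$. Since $F_0=0$ and $F_n(i,0)\ge0$, induction gives $F_n\ge S$. ∎

If $S\ge0$, then $\mathcal NS=\mathcal LS-\delta$, where
$$\begin{aligned}\mathcal LS(i,j)={}&\mathcal AS(i,j)+m_{i-1}\mu_I\big(S(i-1,j)-S(i,j)\big)\\&+(k-m_i)\mu_E\big(S(i,j-1)-S(i,j)\big)-\mu_I\mathbf 1_{\{i\le k\}}S(i,j).\end{aligned}$$
The linear operator $\mathcal L$ generates a chain on $\{i\ge1\}$ that is killed at rate $\mu_I$ while $i\le k$. Its total rate out of any state is at most $\Lambda$.

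**Lemma 5.** *Suppose $h\ge0$, $\mathcal Lh\le0$ on $\{i,j\ge1\}$, and $h(i,0)\ge1$ for $i<k$. Then on $\{i,j\ge1\}$,*
$$F\le\Big(\frac{3h}{1-\rho}-\frac\delta\Lambda\Big)^+ .$$
*In particular, $F>0$ implies $h>\varepsilon/3$.*

*Proof.* Let $H=3h/(1-\rho)$. The right side is $S=H-\min(H,\delta/\Lambda)$, and
$$\mathcal LS\le-\mathcal L\min(H,\delta/\Lambda)\le\delta .$$
Thus $\mathcal NS\le0$ and $\mathcal T_\alpha S\le S$.

Row $0$ enters (4) only through $\varphi_i$. We have $\varphi_i(F_n(i,0))\le\varphi_i(S(i,0))$ for every $i$. For $i<k$ this follows from Lemma 1, and for $i\ge k$ both sides vanish. Induction on $n$ now gives $F_n\le S$ on $\{i,j\ge1\}$, and we pass to the limit. ∎

**Theorem 6.** *Let $k\ge2$, $\lambda_I,\lambda_E>0$, $\rho<1$ and $\mu_I<\mu_E$. There are nonnegative integers $\tau_1,\tau_2,\dots$ with the following properties.*

*(a) The threshold policy with these thresholds minimizes mean response time among all policies.*

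*(b) Only finitely many states satisfy $1\le j\le\tau_i$, and each of them satisfies*
$$\Big(1+\frac{R_E}{k^2}\Big)^{(i-k)^+}\Big(1+\frac{\mu_I}{(k-1)\mu_E}\Big)^{j}<\frac3\varepsilon. \tag{6}$$

*(c) $\tau_{k-1}\ge\tau_k\ge\tau_{k+1}\ge\cdots$.*

*(d) Every optimal stationary work-conserving policy makes the same allocations as this policy, except possibly in the states $(i,\tau_i+1)$.*

*Proof.* Let $\tau_i$ be the number of $j\ge1$ with $F(i,j)>0$. By Lemma 4, these values of $j$ form an initial interval. Lemma 2 then gives (a).

For (b), let $h$ be the reciprocal of the left side of (6). For $i\le k$, dropping the nonpositive arrival terms gives
$$\frac{\mathcal Lh}{h}\le\frac{(k-i)\mu_I}{k-1}-\mu_I\le0 .$$
For $i>k$, dropping the inelastic arrival term gives
$$\frac{\mathcal Lh}{h}\le\frac{\mu_IR_E}{k}-\frac{\lambda_E\mu_I}{(k-1)\mu_E+\mu_I}\le0 .$$
Lemma 5 now yields (6).

For (c), let $i\ge k-1$ and $j\ge1$ satisfy $F(i,j)\le0$. Suppose $F(i',j)>0$ for some $i'>i$. By (b), we can choose such an $i'$ that maximizes $F(i',j)$. At $(i',j)$ we then have $\mathcal AF\le0$ and $\partial_I(m_iF^+)\ge0$. Also $\partial_E\varphi_{i'}(F)=0$, since $\varphi_{i'}$ vanishes on positive numbers. Thus $\mathcal NF\le-\delta$, contradicting Lemma 3.

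For (d), it suffices by Lemma 2 to show that $F$ is strictly decreasing in $j\ge1$. Suppose $F(i,j)=F(i,j+1)$. Subtract the equations $F=\mathcal T_0F$ at these two states. Each of the term-by-term differences in (4) is nonnegative, so each is zero. Hence
$$F(i+1,j)=F(i+1,j+1)\quad\text{and}\quad F(i,j+1)=F(i,j+2).$$
Repeating this argument shows that $F(i',\cdot)$ is constant on $[j,\infty)$ for every $i'\ge i$.

For all large $i'$, the positive parts vanish by (b). The equation $\mathcal NF(i',j+1)=0$ then reads
$$\lambda_I\big(F(i'+1,j)-F(i',j)\big)=\delta .$$
This forces $F(i',j)\to+\infty$, contradicting (b). ∎

In the rest of the paper, $\tau_i$ denotes the thresholds defined in this proof.

### 4.3 Failure of Both Priority Policies

**Theorem 7.** *Under the assumptions of Theorem 6, neither IF nor EF is optimal.*

*Proof.* Parts (b) and (d) of Theorem 6 exclude IF. Suppose EF is optimal. Then $F\le0$ on $\{i,j\ge1\}$ by Lemma 2, so EF attains the minimum in (3).

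We first bound $A(1,0)$. Applying $\partial_I$ to (3) gives, for $i\ge1$,
$$0=\mu_I+\mathcal AA-k\partial_EA-\mathbf 1_{\{j=0\}}\big(m_{i-1}\partial_IA+\mu_I\mathbf 1_{\{i\le k\}}A\big).$$
The operator acting on $A$ generates a killed chain. Its second coordinate is an $M/M/1$ queue with arrival rate $\lambda_E$ and service rate $k\mu_E$. Killing occurs only while this queue is empty, and at rate at most $\mu_I$.

Since $A\ge0$, Dynkin's formula shows that $A(1,0)$ is at least $\mu_I$ times the mean lifetime. The lifetime is at least the time the queue needs to accumulate an $\mathrm{Exp}(\mu_I)$ amount of idle time. Therefore
$$A(1,0)\ge1+\frac{\lambda_E}{k\mu_E-\lambda_E}=\frac{k}{k-R_E}. \tag{7}$$

Now let $\Phi(i,j)=F(i,j)+cj$ for $j\ge1$, and let $\Phi(i,0)=(1-m_i/k)A(i,0)$. By Lemma 4, $\Phi\ge0$. Since $F\le0$, the equation $\mathcal NF=0$ becomes $(\mathcal A-k\partial_E)\Phi=0$ on $\{i,j\ge1\}$.

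Start the EF chain at $(1,1)$ and stop it when $j=0$. Optional stopping gives $\Phi(1,1)\ge p\,\Phi(1,0)$, where $p$ is the probability that no inelastic job arrives during this busy period. By Markov's inequality and $R_I<k-R_E$,
$$p\ge1-\frac{\lambda_I}{k\mu_E-\lambda_E}>1-\frac{\mu_I}{\mu_E}=\frac{\delta}{\mu_E}.$$
With (7), this gives $\Phi(1,1)>(k-1)c\ge c$. Hence $F(1,1)>0$, a contradiction. ∎

Choosing the better of the two priority policies does not even give a constant-factor approximation.

**Proposition 8.** *For $k=n^2$ with integer $n\ge4$, there is an instance with $\mu_I<\mu_E$ on which both IF and EF have at least $\sqrt k/6$ times the optimal mean response time.*

*Proof.* Take $\mu_E=1$, $R_E=n^2-3n$ and $R_I=n$. Reserving $2n$ servers for inelastic jobs and the rest for elastic jobs creates an $M/M/2n$ queue and an $M/M/1$ queue. Their mean populations are at most $n+1$ and $n-3$, so $g\le2n$.

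Under EF, an inelastic job is served only while no elastic job is present. As in (7), its mean response time is at least $k/(\mu_I(k-R_E))$. Thus $\mathbb E[N^{\mathrm{EF}}]\ge n^2/3$.

Under IF, the inelastic jobs form an $M/M/k$ queue. Its stationary probability $q>0$ of having at least $k$ jobs does not depend on $\mu_I$. With probability $q/e$, an interval of length $1/(k\mu_I)$ starts with at least $k$ inelastic jobs and contains no inelastic departure. This event is independent of the elastic arrivals, and on it no elastic job is served. Hence $\mathbb E[N^{\mathrm{IF}}]\ge q\lambda_E/(ek\mu_I)$, which exceeds $n^2/3$ when $\mu_I$ is small. ∎

## 5 Threshold Analysis Results

We now ask where the thresholds lie. We proceed in three steps:

1. Section 5.1 finds a product-form solution of $\mathcal Lh=0$.
2. Section 5.2 traps the switching curve between two level sets of $h$.
3. Section 5.3 computes an optimal policy exactly.

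### 5.1 Two Decay Rates

For $z\in(0,1]$, let $v$ be the smaller root of
$$\lambda_Iv^2-\big(\lambda_I+k\mu_I+\lambda_E(1-z)\big)v+k\mu_I=0 .$$
Set $r_i=v$ for $i\ge k$. For $i=k,k-1,\dots,1$, set
$$d_i=\lambda_I(1-r_i)+\lambda_E(1-z)+i\mu_I-(k-i)\mu_E\Big(\frac1z-1\Big),$$
and, when $i\ge2$, set $r_{i-1}=(i-1)\mu_I/d_i$.

The next lemma, proved in Appendix A, also covers the limiting cases $\rho=1$ and $\mu_I=\mu_E$.

**Lemma 9.** *Suppose $\rho\le1$ and $\mu_I\le\mu_E$. There is a largest $z\in(0,1)$ with $d_1=0$ and $d_2,\dots,d_k>0$. For this $z$, all $r_i$ lie in $(0,1)$, the function*
$$h(i,j)=r_1\cdots r_{i-1}\,z^j$$
*satisfies $\mathcal Lh=0$, and*
$$\sigma:=\min_i\Big[(k\mu_E-\lambda_E)\log\frac1z-\lambda_I\log\frac1{r_i}\Big]>0 .$$
*If all four rates lie in $[1/M,M]$, then $z$, $1-z$, $r_i$, $1-r_i$ and $\sigma$ are bounded below by a positive constant depending only on $k$ and $M$.*

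From now on $z$, $v$ and $h$ take these values. For example, when $k=2$ we have $r_1=v/2$, and the equation $d_1=0$ is
$$\lambda_I(1-v/2)+\lambda_E(1-z)+\mu_I=\mu_E(1/z-1).$$

### 5.2 Locating the Thresholds

In this subsection all four rates lie in $[1/M,M]$. The symbols $O(\cdot)$, $\Theta(\cdot)$ and $\lesssim$ hide constants that depend only on $k$ and $M$.

Lemma 5 bounds the thresholds from above. For a matching lower bound we need a comparison principle and an estimate on row $0$.

**Lemma 10.** *Let $\alpha>0$, and let $Z\subseteq\{i\ge1,\ j\ge0\}$ contain row $0$. Suppose $S$ and $S'$ grow at most linearly and $S\le S'$ on $Z$. If $S\le\mathcal T_\alpha S$ and $S'\ge\mathcal T_\alpha S'$ outside $Z$, then $S\le S'$ everywhere.*

*Proof.* Let $D=(S-S')^+$. A value $t=S(i,j)$ enters (4) only at $(i,j)$ and its four neighbors. It does so through the nondecreasing functions
$$\lambda_It,\qquad\lambda_Et,\qquad\mu_Im_it^+,\qquad\mu_E\varphi_i(t),\qquad\delta m_it^+,$$
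each used at most once. Their sum is $\Lambda t$.

Outside $Z$, bound $(\Lambda+\alpha)D$ by the positive parts of the term-by-term differences in (4). Multiply by $\zeta^{i+j}$, where $\Lambda/(\Lambda+\alpha)<\zeta<1$, and sum. Since $D=0$ on $Z$,
$$(\Lambda+\alpha)\sum\zeta^{i+j}D(i,j)\le\frac\Lambda\zeta\sum\zeta^{i+j}D(i,j).$$
The sum is finite, so $D=0$. ∎

We will twice use the function $Q=\frac12(w^2+i/\mu_I^2+j/\mu_E^2)$. It satisfies $\partial_IQ=w$ for $i\ge1$ and $\partial_EQ=w$ for $j\ge1$. Hence
$$\mathcal G_{a,b}Q=(k\rho-a-b)\,w+\frac{R_I}{\mu_I}+\frac{R_E}{\mu_E}. \tag{8}$$

**Lemma 11.** *There is $\kappa=\kappa(k,M)>0$ such that $F(i,0)\ge\kappa/(1-\rho)$ for $1\le i<k$.*

*Proof.* Take stationary means in (8) under the optimal threshold policy. This gives $\gamma\,\mathbb E[w]\ge R_I/\mu_I$. Since $i+j\ge\mu_Iw$, we get $g\ge R_I/\gamma$.

Applying $\partial_I$ to (3) on row $0$ gives
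$$(\lambda+m_i\mu_I)A(i,0)=\mu_I+\lambda_IA(i+1,0)+\lambda_EA(i,1)+m_{i-1}\mu_IA(i-1,0).$$
All terms are nonnegative. Therefore $1+A(1,1)\lesssim A(1,0)$, and $A(1,0)\lesssim A(i,0)$ for $i<k$.

Next, $V(0,1)\le V(1,1)$ and Lemma 4 give
$$B(0,1)\le B(1,1)+\frac{\mu_E}{\mu_I}A(1,0)\le A(1,1)+c+\frac{\mu_E}{\mu_I}A(1,0).$$
Since $c\le1/R_I$, it follows that $B(0,1)\lesssim A(1,0)$. Equation (3) at the origin now yields
$$\frac{R_I}{\gamma}\le g=R_IA(1,0)+R_EB(0,1)\lesssim A(i,0)=F(i,0).\qquad∎$$

**Theorem 12.** *Fix $k\ge2$ and $M$. There is a constant $C(k,M)$ such that, whenever all four rates lie in $[1/M,M]$, $\rho<1$ and $\mu_I<\mu_E$,*
$$\left|\,\tau_i-\left(\frac{\log(1/\varepsilon)-i\log(1/v)}{\log(1/z)}\right)^{+}\right|\le C(k,M)\qquad\text{for all }i\ge1 .$$

*Proof.* By Lemma 9, $\log h(i,j)=i\log v+j\log z+O(1)$. Lemma 5, applied to $h/h(k-1,0)$, shows that $F>0$ implies $\varepsilon\lesssim h$. It remains to find $K=\Theta(1/\varepsilon)$ such that $Kh>1$ implies $F>0$.

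Let $\ell=\max(\log(1/z),\max_i\log(1/r_i))$. Define
$$\chi(y)=y-1-\log y\ \text{ for }y\ge1,\qquad \chi(y)=0\ \text{ for }0\le y\le1 .$$
This function is convex and continuously differentiable. Put $H=Kh$ and
$$S=\begin{cases}\delta C_2\,\chi(H)&\text{if }H\ge1,\\ \delta C_1(\log H-\ell)&\text{if }H<1.\end{cases}$$
We choose $C_1,C_2=\Theta(1)$, independently of $K$, so that $\mathcal NS\ge\delta$ on $\{i,j\ge1\}$.

*Case 1: $H(i,j)<1$.* Both arrival neighbors also have $H<1$, and $-\partial_I(m_iS^+)\ge0$. Moreover,
$$\varphi_i(S(i,j-1))\ge k\delta C_1\big(\log H(i,j-1)-\ell\big).$$
This is an equality if $H(i,j-1)<1$. Otherwise the left side is nonnegative and the right side is negative. Substituting into (5) gives $\mathcal NS\ge-\delta+\delta C_1\sigma$. We take $C_1=2/\sigma$.

*Case 2: $H(i,j)\ge1$.* The departure neighbors also have $H\ge1$. At the arrival neighbors, $S^-\le2\ell\delta C_1$. Hence
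$$\mathcal NS\ge-\delta-2\lambda\ell\delta C_1+\delta C_2\,\mathcal L\chi(H).$$
Since $\mathcal LH=0$, the quantity $\mathcal L\chi(H)$ is the sum over transitions of the rate times
$$\chi(H')-\chi(H)-\chi'(H)(H'-H).$$
Here $H'$ is the value after the transition, with $H'=0$ for killing. Each such term is nonnegative by convexity, and it equals $\chi(H'/H)$ when $H'\ge H$.

If $i\ge2$, the transition to $(i-1,j)$ contributes at least $\mu_I\chi(1/r_{i-1})$. If $i=1$, the transition to $(1,j-1)$ contributes at least $\mu_E\chi(1/z)$. Thus $\mathcal L\chi(H)\ge\sigma'$ for a constant $\sigma'(k,M)>0$. We take $C_2=(2+2\lambda\ell C_1)/\sigma'$.

Now set
$$K=\frac{\kappa}{2C_2\,\delta(1-\rho)}=\Theta(1/\varepsilon).$$
Since $h\le1$, we have $S\le\kappa/(2(1-\rho))$. For small $\alpha$ this gives $\alpha S\le\delta\le\mathcal NS$, that is, $S\le\mathcal T_\alpha S$. By Lemma 11, it also gives $S(i,0)\le F_\alpha(i,0)$ for $i<k$ and small $\alpha$.

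For $i\ge k$, replace $S(i,0)$ by $\min(S(i,0),0)$. This leaves $\mathcal T_\alpha S$ unchanged and makes $S\le F_\alpha$ on all of row $0$. Lemma 10 gives $S\le F_\alpha$ everywhere. Letting $\alpha\downarrow0$, we conclude that $F>0$ at every state with $i,j\ge1$ and $Kh>1$. ∎

Within this range of rates, each threshold therefore grows like $\log(1/(1-\rho))$ in heavy traffic. Each also grows like $\log(1/(\mu_E-\mu_I))$ as $\mu_I\uparrow\mu_E$, so the policy tends to IF, in agreement with [4].

In both limits the entire switching curve is eventually monotone. The proof is in Appendix B.

**Theorem 13.** *Under the assumptions of Theorem 12, there is $\varepsilon_0(k,M)>0$ such that $\tau_1\ge\tau_2\ge\tau_3\ge\cdots$ whenever $\varepsilon\le\varepsilon_0$.*

### 5.3 Reduction to a Finite Linear Program

We return to arbitrary rates. Let $\mathcal D=\{0,\dots,n_I\}\times\{0,\dots,n_E\}$, where
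$$n_I=k+\left\lceil\frac{\log(3/\varepsilon)}{\log(1+R_E/k^2)}\right\rceil,\qquad n_E=\left\lceil\frac{\log(3/\varepsilon)}{\log\big(1+\frac{\mu_I}{(k-1)\mu_E}\big)}\right\rceil .$$
By (6), EF attains the minimum in (3) outside $\mathcal D$. We evaluate excursions from $\mathcal D$ exactly.

Run EF from $y\notin\mathcal D$, and let $Y$ be the first state reached in $\mathcal D$. There are two kinds of states by which the chain can leave $\mathcal D$.

- If $y=(n_I+1,j)$, then $Y=(n_I,0)$.
- If $y=(i,n_E+1)$, then $Y=(i+n,n_E)$ with probability $p_n$, for $0\le n\le n_I-i$. Otherwise $Y=(n_I,0)$.

Here $p_n$ is the probability of $n$ inelastic arrivals during an elastic busy period. By first-step analysis, $p(t)=\sum_np_nt^n$ is the smaller root of
$$\lambda_Ep^2-\big(\lambda_E+k\mu_E+\lambda_I(1-t)\big)p+k\mu_E=0 .$$

All servers are busy outside $\mathcal D$, so the mean duration of the excursion is $t_y=(w(y)-\mathbb E[w(Y)])/\gamma$. To find its cost, put
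$$U=\frac{\mu_IQ}{\gamma}+\frac{c\,j(j+1)}{2\mu_E},\qquad g_0=\frac{\mu_I}{\gamma}\Big(\frac{R_I}{\mu_I}+\frac{R_E}{\mu_E}\Big)+cR_E .$$
By (8), the EF generator sends $U$ to $g_0-(i+j)$ outside $\mathcal D$. The mean cost of the excursion is therefore $U(y)-\mathbb E[U(Y)]+g_0t_y$.

**Theorem 14.** *Under the assumptions of Theorem 6, consider variables $\hat g$ and $\hat V(x)$ for $x\in\mathcal D$. For $y\notin\mathcal D$, abbreviate*
$$\hat V(y)=\mathbb E[\hat V(Y)]+U(y)-\mathbb E[U(Y)]+(g_0-\hat g)\,t_y. \tag{9}$$
*Maximize $\hat g$ subject to*
$$\hat g\le i+j+\mathcal G_{a,b}\hat V(i,j)$$
*for every $(i,j)\in\mathcal D$ and for both the IF and the EF allocation. The value of this finite linear program is $g$. Every optimal solution has a tight allocation in each state of $\mathcal D$. Using tight allocations in $\mathcal D$ and EF elsewhere is an optimal policy.*

*Proof.* By Dynkin's formula, $(g,V)$ satisfies (9). It is feasible by (3).

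For any feasible solution, (9) defines a function of at most quadratic growth. By first-step analysis, it satisfies $\hat g=i+j+\mathcal G_{a,b}\hat V$ outside $\mathcal D$ under EF.

Let $\pi$ be a stationary policy that uses IF or EF in each state of $\mathcal D$ and EF elsewhere. Taking stationary means shows that $\mathbb E[N^\pi]-\hat g$ is the mean slack of the constraints that $\pi$ uses. For the optimal threshold policy this gives $\hat g\le g$, and when $\hat g=g$ it gives zero slack in every state. The same identity shows that any policy using only tight allocations has cost $g$. ∎

## 6 Conclusion

We have determined the form of an optimal policy in the case left open by [4]. When elastic jobs are smaller on average, inelastic jobs should have priority up to a threshold on the number of elastic jobs, and elastic jobs should have priority above it. The region of inelastic priority is finite and never empty, and it can be computed exactly.

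One structural question remains. For $k\ge3$, we have not proved that $\tau_1\ge\dots\ge\tau_{k-1}$ outside the regime of Theorem 13. It is also open whether the advantage has a similar recursion when there are more than two classes, or when elastic jobs have limited parallelism.

## Appendix

### A Proof of Lemma 9

**Existence.** Since $\lambda_I<k\mu_I$, at $z=1$ we have $v=1$. Backward induction then gives $r_i\le1$ and $d_i\ge i\mu_I$.

Decrease $z$ for as long as all $d_i$ remain positive. This must stop at some $z>0$, because $d_1\le\lambda+\mu_I-(k-1)\mu_E(1/z-1)$. While $d_{i-1}>0$, we have $\lambda_Ir_{i-1}\le\lambda+k\mu_I$. So for $i\ge2$, $d_i=(i-1)\mu_I/r_{i-1}$ stays bounded away from zero. At the stopping point, therefore, $d_1=0$ and $d_2,\dots,d_k>0$.

Put $s=\mu_E(1/z-1)$ and $y_i=\mu_I(1/r_i-1)$. The defining equations become
$$\lambda_I(1-r_i)=(i-1)y_{i-1}+\beta_i\quad(1\le i\le k), \tag{10}$$
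$$ky_k=\lambda_I(1-r_k)+\lambda_E(1-z), \tag{11}$$
where $\beta_i=(k-i)s-\mu_I-\lambda_E(1-z)$. These say exactly that $\mathcal Lh=0$ for $i\le k$ and for $i>k$, respectively.

**All $r_i$ are less than 1.** The numbers $\beta_i$ decrease with $i$. As long as $\beta_i>0$, forward induction in (10) gives $r_i<1$. For the remaining indices, start from $r_k=v<1$ and use (10) backward: if $i\ge2$, $r_i<1$ and $\beta_i\le0$, then $y_{i-1}>0$.

**Positivity of $\sigma$.** Equation (11) gives $ky_k<R_Iy_k+R_Es$. Since $\rho\le1$, it follows that $y_k<s$.

Let $u=\mu_I/(\mu_I+s)$, so that $r_i-u$ has the sign of $s-y_i$. Equation (10) can be written as
$$\lambda_I(r_i-u)=\Gamma+(i-1)(s-y_{i-1}),$$
where $\Gamma=\lambda_I(1-u)-\beta_1$ does not depend on $i$. By induction, every $s-y_i$ has the sign of $\Gamma$. Since $y_k<s$, we get $y_i<s$ for all $i$.

The function $\mu\log(1+s/\mu)$ increases with $\mu$, so
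$$\lambda_I\log\frac1{r_i}<R_I\mu_I\log\Big(1+\frac s{\mu_I}\Big)\le(k-R_E)\mu_E\log\Big(1+\frac s{\mu_E}\Big)=(k\mu_E-\lambda_E)\log\frac1z .$$

**Uniformity.** Consider all solutions of (10) and (11) with rates in $[1/M,M]$, $\rho\le1$, $\mu_I\le\mu_E$ and $0\le y_i\le s$. The case $i=1$ of (10) bounds $s$ and excludes $s=0$. These solutions therefore form a compact set. At each of its points, (11) gives $r_k<1$, so the strict inequalities above hold. By continuity they hold uniformly. ∎

### B Monotonicity of the Switching Curve

We first show that monotonicity in $i$ on one row passes to all higher rows.

**Lemma 15.** *Let $\alpha>0$ and $j_0\ge1$. If $F_\alpha(1,j_0)\ge\dots\ge F_\alpha(k-1,j_0)$, then $F_\alpha(i+1,j)\le F_\alpha(i,j)$ for all $i\ge1$ and $j>j_0$.*

*Proof.* Let $Z=\{j=0\}\cup\{i<k,\ j\le j_0\}$. Set $S_n=F_\alpha$ on $Z$ for all $n$. Outside $Z$, set $S_0=-cj$ and $S_{n+1}=\mathcal T_\alpha S_n$.

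By Lemma 4 and its proof, $S_n$ increases with $n$ and stays below $F_\alpha$. Its limit is $F_\alpha$, by Lemma 10. Each $S_n$ is also nonincreasing in $j$. When $(i,j)\in Z$, this follows from $S_n(i,j+1)\le F_\alpha(i,j+1)\le F_\alpha(i,j)$. Otherwise it follows by induction from (4).

We prove by induction that $S_n(i+1,j)\le S_n(i,j)$ whenever $(i+1,j)\notin Z$. This holds for $n=0$. Write $S=S_n$ and $p=S(i,j)$. Whether or not $(i,j)\in Z$,
$$S_{n+1}(i,j)\ge\max\big(p,\ \mathcal T_\alpha S(i,j)\big).$$
It suffices to bound $\mathcal T_\alpha S(i+1,j)$ by this maximum.

The two arrival terms of (4) are no larger at $(i+1,j)$ than at $(i,j)$. Also, if $j\ge2$, then $S(i+1,j-1)\le S(i,j-1)$, either by induction or by the hypothesis on row $j_0$.

*Case 1: $p\le0$.* Both $S^+$ terms of (4) vanish at $(i+1,j)$. If $j\ge2$, the $\varphi$ terms are ordered because $\varphi_{i+1}\le\varphi_i$. If $j=1$, then $i+1\ge k$, and $\varphi_{i+1}(S(i+1,0))=0\le\varphi_i(S(i,0))$. Hence $\mathcal T_\alpha S(i+1,j)\le\mathcal T_\alpha S(i,j)$.

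*Case 2: $p>0$ and $i\ge k-1$.* Here $\varphi_{i+1}\le0$, so
$$(\Lambda+\alpha)\mathcal T_\alpha S(i+1,j)\le\lambda p+k\mu_Ip+k\delta p=\Lambda p.$$

*Case 3: $p>0$ and $i\le k-2$.* Here $j>j_0$. Let $q=S(i,j-1)\ge p$. At $(i+1,j)$, the last three terms of (4) sum to at most
$$i\mu_Ip+(k-i-1)\mu_Eq+(i+1)\delta p .$$
At $(i,j)$ they sum to at least
$$(i-1)\mu_Ip+(k-i)\mu_Eq+i\delta p .$$
The second expression exceeds the first by $\mu_E(q-p)\ge0$. ∎

*Proof of Theorem 13.* Suppose there is a sequence of instances with $\varepsilon\to0$ whose thresholds are not nonincreasing. Lemma 4, and Lemma 5 with $h\equiv1$, give
$$-(1-\rho)cj\le(1-\rho)F\le3\qquad\text{on }\{i,j\ge1\}.$$
Moreover, $(1-\rho)c\lesssim\varepsilon$. Lemmas 1 and 11 give $\kappa\le(1-\rho)F(i,0)\le2$ for $i<k$.

Pass to a subsequence along which the rates converge and $(1-\rho)F$ converges at all these states, to a limit $G$. Then $0\le G\le3$, and $G(i,0)\ge\kappa$ for $i<k$. Multiplying $\mathcal NF=0$ by $1-\rho$ and taking limits gives $\mathcal LG=0$ for the limiting rates.

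Consider the chain generated by this $\mathcal L$, started in row $j\ge1$. Since $\lambda_I<k\mu_I$, it almost surely either is killed or reaches row $j-1$. It can move down only when $i<k$.

For $1\le i,i'<k$, let $P(i,i')$ be the probability that, from $(i,j)$, the chain first enters row $j-1$ at $(i',j-1)$. The matrix $P$ does not depend on $j$, and its entries are positive. Both $G$ and the function $h$ of Lemma 9 for the limiting rates are bounded. Optional stopping therefore gives
$$G(\cdot,j)=P^jG(\cdot,0),\qquad P\,h(\cdot,0)=z\,h(\cdot,0).$$
By the Perron–Frobenius theorem, $z^{-j}G(\cdot,j)$ converges to a positive multiple of $h(\cdot,0)$. That vector is strictly decreasing. So for some $j_0\ge1$,
$$G(1,j_0)>\dots>G(k-1,j_0)>0 .$$

For every sufficiently late instance, the same strict inequalities hold for $F$, and hence for $F_\alpha$ with $\alpha$ small. Thus $\tau_i\ge j_0$ for $i<k$. By Lemma 15, $F$ is nonincreasing in $i$ on every row above $j_0$. It follows that $\tau_{i+1}\le\tau_i$ for $i<k$. Theorem 6(c) covers the remaining indices, which gives a contradiction. ∎
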